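# Can Gradient Descent Teach a Vanilla RNN to Remember? An Exponential Separation from LSTM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that SGD trains a wide ReLU recurrent network to compute smooth functions of earlier tokens. For a function of degree $k$ on sequences of length $L$, their cost is $L^{O(k)}$. They attribute it to noise that builds up in the hidden state.

We prove that this obstacle is real and that the LSTM avoids it. On a recall task from their concept class, noisy gradient descent with unlimited data leaves an over-parameterized, Gaussian-initialized RNN at chance for $(L/k)^{\Omega(k)}$ steps. This holds whether the recurrent weights are contracting, critical or expanding. An LSTM of polynomial width learns the same task in one step, so the separation is exponential when $k$ is proportional to $L$. The lower bound is for the correlation and sigmoid losses, and does not assume that training stays near initialization.

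## 1 Introduction

The LSTM [13] was designed around the observation that plain recurrent neural networks (RNNs) are hard to train on long-range dependencies [6]. The usual explanation is that gradients vanish or explode. That explanation is incomplete. Allen-Zhu and Li [3] showed that a wide ReLU RNN at the critical initialization has neither problem, and that SGD trains it to compute smooth functions of arbitrarily distant tokens.

Their guarantee has one weak point: a degree-$k$ function of a single token costs $L^{O(k)}$. Later work [16, 19] enlarges the concept class but keeps a power of $L$ that grows with the degree. The reason suggested in [3] is that old tokens accumulate in the hidden state and drown out the new one. This leaves two questions.

1. (Necessity). Can the cost be removed by other initialization scales, or by step sizes large enough to leave the linearized regime?
2. (Architecture). Is there a task that a small vanilla RNN represents, but that gradient descent learns efficiently only with a memory cell?

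Existing negative results do not answer them. The "curse of memory" and the bias towards short memory have been established for linear RNNs [10, 15], and as approximation statements for nonlinear ones [20]. LSTMs have been separated from some other RNNs in expressive power [21], and mean-field theory indicates that gates help signals propagate [7]. Reservoir computing has long observed a trade-off between memory and nonlinearity [9, 14]. None of these gives a superpolynomial lower bound on training a nonlinear RNN.

Two general routes to such a bound are also blocked.

- Statistical queries $\nrightarrow$ Separation. A statistical query lower bound applies to the LSTM as well. The argument has to use the architecture.
- Infinite width $\nrightarrow$ Polynomial width. A network of width $m$ matches its limiting kernel only up to an error $m^{-\Theta(1)}$. A polynomial-time algorithm could exploit a signal hidden in that error.

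We answer the first question negatively, and the second positively, in the noisy gradient descent model of [1, 2]. A contracting network forgets the relevant token. In any other network, the earlier tokens blur it, and only its low-degree features survive. Our main technical result shows that this blurring holds at polynomial width up to an exponentially small error, even though the same weights are reused at every step.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $\sigma(z)=\max\{z,0\}$ and $\phi=\sqrt2\,\sigma$. Gradients are computed by backpropagation with $\sigma'(z)=\mathbb 1_{z\ge0}$. Along any smooth path of weights or inputs, this gives the true derivative almost everywhere.

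For standard Gaussians $g,g'$ with correlation $z$, we have [8]
$$\mathbb E[\phi(g)\phi(g')]=\kappa(z)\stackrel{\rm def}{=}\tfrac1\pi\big(\sqrt{1-z^2}+z(\pi-\arccos z)\big).$$
The Taylor coefficients of $\kappa$ are nonnegative, and $\kappa(1)=\kappa'(1)=1$. Hence $\kappa$ is bounded by $1$ and is $1$-Lipschitz on the complex unit disc. The function $\Gamma(p)=1-\kappa(1-p)$ is increasing on $[0,1]$. Since $\Gamma'(p)=1-\frac1\pi\arccos(1-p)\ge1-\sqrt p/2$,
$$p(1-\sqrt p/2)\le\Gamma(p)\le p. \tag{2.1}$$

We use two standard facts [18].

- (Bernstein). An average of $m$ i.i.d. centered variables of sub-exponential norm $O(1)$ exceeds $t/\sqrt m$ in modulus with probability at most $2e^{-ct^2}$, for $t\le\sqrt m$. Its $L^J$ norm is $O(\sqrt{J/m})$ for $J\le m$.
- (Singular values). For $n_1\ge n_2$, the singular values of a standard Gaussian $n_1\times n_2$ matrix lie in $\sqrt{n_1}\pm(\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2/2}$.

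## 3 Problem Formulation

### 3.1 Concept Class: Recalling a Needle

**Definition 3.1.** *A needle of order $k$ is a random pair $(s,y)$, where $s\in\mathbb R^d$ is a unit vector and $y\in\{\pm1\}$, such that $\mathbb E[y\,P(s)]=0$ for every polynomial $P$ of degree less than $k$.*

Let $L$ be even, let $d\le L$, and put $i=L/2$. The needle sits at position $i$. The other positions hold *distractors* $v_\ell$, which are uniform unit vectors in $\mathbb R^{L^3}$, independent of each other and of the needle:
$$x_i^\star=\big(\tfrac{\sqrt3}2s,\ 0,\ \tfrac12\big),\qquad x_\ell^\star=\big(0,\ \tfrac{\sqrt3}2v_\ell,\ \tfrac12\big)\quad\text{for }2\le\ell\le L-1,\ \ell\ne i.$$
As in [3], the learner picks a scale $\varepsilon_x\in(0,1]$ and feeds the network
$$x_1=(0,1),\qquad x_\ell=(\varepsilon_xx_\ell^\star,0)\ \text{ for }2\le\ell\le L-1,\qquad x_L=(0,\varepsilon_x).$$
The task is to output $y$ after the last token.

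**Example 3.2** (alternating needle). Let $j$ be uniform in $\{0,\dots,2k-1\}$, and set $s=(\cos\frac{\pi j}k,\sin\frac{\pi j}k)$ and $y=(-1)^j$. The network must recall whether one of $2k$ symbols was even or odd. This needle has order $k$, because a polynomial of degree less than $k$ contains only frequencies less than $k$.

For odd $k$ the target lies in the concept class of [3]. Indeed $y=\Phi(\langle\mathbf e_1,x_i^\star\rangle)$, where $\Phi(z)$ is the $k$-th Chebyshev polynomial evaluated at $2z/\sqrt3$.

### 3.2 Learner Network and Algorithm

The Elman RNN of width $m$ has parameters $\theta=(W,A,B)$ and computes
$$h_0=0,\qquad h_\ell=\sigma(Wh_{\ell-1}+Ax_\ell),\qquad F(x;\theta)=Bh_L\in\mathbb R.$$

**Definition 3.3.** *The weights are Gaussian with scales $(\alpha,\beta,\gamma)$ if the entries of $A,W,B$ are independent centered Gaussians of variances $2\alpha/m$, $2\beta/m$ and $\gamma$ respectively. The scales are $M$-admissible if $\alpha,\gamma\in[1/M,M]$ and $\beta\in[1/M,L]$.*

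We call $\beta$ the *gain*. The initialization of [3] has the critical gain $\beta=1$.

For a function $\psi$, put $\mathsf{Cor}_\psi(\theta)=\mathbb E_{(x,y)}[y\,\psi(F(x;\theta))]$. The accuracy of the network, with ties broken at random, is $\frac12+\frac12\mathsf{Cor}_{\rm sign}(\theta)$.

We train with the loss $1-y\,\psi(F)$, where $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|,|\psi''|\le1$. The choice $\psi(z)=z$ gives the correlation loss, and $\psi=\tanh$ gives the sigmoid loss.

> **Algorithm 1** (noisy gradient descent). Draw $\theta_0$. For $t=0,\dots,T-1$, draw a standard Gaussian vector $Z_t$ and set
> $$\theta_{t+1}=\theta_t+\eta_t\big(\nabla\mathsf{Cor}_\psi(\theta_t)+\tau Z_t\big).$$

The step sizes are fixed in advance. They may differ between iterations and between weight matrices, and they may be zero.

If $\theta_0$ is Gaussian and the gradient is deleted from the update, then $\theta_t$ stays Gaussian. We call its scales $(\alpha_t,\beta_t,\gamma_t)$ the *nominal scales*. For example, $\beta_t=\beta_0+\frac m2\tau^2\sum_{t'<t}(\eta^W_{t'})^2$. They depend only on the hyperparameters.

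## 4 Our Result: Vanilla RNN Provably Fails Where LSTM Succeeds

There are absolute constants $C_0,c_0>0$ for which Theorems 1 and 2 hold. Both concern an arbitrary needle of order $k$, and assume
$$C_0\le k\le L/C_0,\qquad (L/\varepsilon_x)^{C_0}\le m\le M.$$
Define
$$\Delta\stackrel{\rm def}{=}M^{C_0}(k/L)^{c_0k}.$$

**Theorem 1** (the RNN does not learn). *Run Algorithm 1 on the RNN for $T\ge1$ steps from Gaussian weights, and suppose the nominal scales are $M$-admissible for all $t\le T$. For every $\epsilon>0$, with probability at least*
$$1-\frac{\sqrt{T\Delta}}{2\tau}-\frac{T\Delta}{\epsilon^2},$$
*all of $\theta_0,\dots,\theta_T$ have accuracy in $[\frac12-\epsilon,\frac12+\epsilon]$.*

Theorem 1 rests on a statement about random networks.

**Theorem 2** (no signal at any gain). *For Gaussian weights with $M$-admissible scales,*
$$\mathbb E_\theta\big[\mathsf{Cor}_{\rm sign}(\theta)^2\big]+\mathbb E_\theta\|\nabla\mathsf{Cor}_\psi(\theta)\|^2\le\Delta.$$

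**Theorem 3** (the LSTM learns). *Consider the alternating needle with any $k\ge2$, and let $\varepsilon_x=1$, $\tau\le1$ and $\epsilon\in(0,1)$. Take an LSTM of width $m\ge(CL^2k^4/\epsilon)^4$, randomly initialized as in Section 9. One step of Algorithm 1 on its output layer gives expected accuracy at least $1-\epsilon$.*

For instance, take $k=\lfloor L/C_0\rfloor$. If $M$, $T$ and $1/\tau$ are at most $e^{cL}$, then with probability $1-e^{-\Omega(L)}$ the RNN never exceeds accuracy $\frac12+e^{-\Omega(L)}$. The LSTM solves the same task with width $\mathsf{poly}(L)$.

### 4.1 Contribution, Interpretation, and Discussion

**The degree belongs in the exponent.** For Example 3.2 with odd $k$, Theorem 1 of [3] gives width and time $L^{O(k)}$. Our bound is $L^{\Omega(k)}$ for $k\le L^{0.99}$.

The algorithm in [3] is plain SGD with a convex loss, but Theorem 2 also constrains that analysis. Take $\psi(z)=z$. In the linearized network, a shift $\theta'$ changes the correlation with the label by at most $\|\theta'\|\,\|\nabla\mathsf{Cor}_\psi\|$. So, with probability $0.99$, a constant change needs $\|\theta'\|\ge\Omega(\Delta^{-1/2})$. Linearization therefore cannot give a cost polynomial in $L$ and $k$ for wide Gaussian networks.

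**The failure is one of training.** An RNN with $2k+2$ neurons represents the alternating target exactly. For each symbol $s_j$, one neuron without recurrent input computes $\sigma(\langle s_j,s\rangle-\cos\frac\pi k)$, using the constant coordinate as a bias. It fires only on that symbol. Two neurons with unit self-loops accumulate the even and the odd detectors, and the output is proportional to their difference.

**What the LSTM uses.** Theorem 3 needs only the additive cell, with constant gates. The cell applies its nonlinearity to a token before adding it to the memory. The Elman unit applies it after the memory has been mixed in.

**Comparison to feed-forward networks.** The closest earlier result is by Abbe, Cornacchia, Hązła and Kougang-Yombi [1]. They show that noisy gradient descent with the correlation loss fails to learn high-degree parities on Gaussian two-layer ReLU networks. The passage from Theorem 2 to Theorem 1 is their coupling argument, which goes back to [2]. Our contribution is Theorem 2, which concerns $L$ layers with tied weights. Expansions in $1/m$ are known for networks with independent layers [12]. We need one for tied weights, to an order that grows with $m$, with polynomial control in $L$.

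**What is not covered.** Theorem 1 does not treat narrow networks, other activations, structured initializations, or noiseless SGD. For the square and logistic losses, the label-dependent part of the gradient is a multiple of $\nabla\mathsf{Cor}_\psi$ with $\psi(z)=z$, so Theorem 2 applies to it. We do not prove Theorem 1 for these losses, because the remaining part of the gradient makes the weights non-Gaussian. The constants $C_0,c_0$ are far from optimized.

### 4.2 Conclusion

A wide Gaussian ReLU RNN cannot both extract a high-degree feature of a token and carry it across a long stretch of random distractors. To our knowledge, this yields the first superpolynomial separation between vanilla RNNs and LSTMs under gradient training, on a task that both represent compactly.

# Proof Overview

The proof of Theorem 1 has four steps, all given in full below.

1. Unless the network contracts, its infinite-width covariance on two inputs is holomorphic on a large disc, as a function of the inner product $r$ of their needles (Section 5).

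   *(This is the trade-off between memory and nonlinearity.)*

2. The same holds at finite width, up to an exponentially small error. The coefficients of $r^k,r^{k+1},\dots$ are therefore tiny (Section 6).

   *(This is the main step.)*

3. A contracting network forgets the needle. At every gain, a small correlation forces a small gradient (Section 7).

4. Training is then statistically indistinguishable from adding noise alone (Section 8).

   *(This step follows [1, 2].)*

**Normalization.** Let $\bar\theta=(\bar W,\bar A,\bar B)$ be the weights rescaled to be standard Gaussian, and let $V=[\bar W,\bar A]$. Put $q_1=1$ and $b_1=0$. For $2\le\ell\le L$, put
$$q_\ell=\beta q_{\ell-1}+\varepsilon_x^2,\qquad e_\ell=\varepsilon_x^2/q_\ell,\qquad b_\ell=1-e_\ell=\beta q_{\ell-1}/q_\ell.$$
Define $z_1=(0,x_1)$ and
$$z_\ell=\Big(\sqrt{b_\ell/m}\;\phi(g_{\ell-1}),\ x_\ell/\sqrt{q_\ell}\Big),\qquad g_\ell=Vz_\ell,\qquad f=\langle\bar B,\phi(g_L)\rangle/\sqrt m.$$
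By homogeneity, $h_\ell=\sqrt{\alpha q_\ell/m}\,\phi(g_\ell)$ and $F=\omega f$, where $\omega=\sqrt{\alpha\gamma q_L}$.

We add a dummy step with $b_{L+1}=q_{L+1}=1$ and $x_{L+1}=0$. We also write $\mathcal R_\Psi(\bar\theta)=\mathbb E_{(x,y)}[y\,\Psi(f(x))]$.

**Parameters.** Throughout,
$$\vartheta=\sqrt{k/L},\qquad Q=m^{1/100},\qquad\lambda=(\varepsilon_x/L)^4,\qquad\delta_0=\lambda/L^4.$$
We take $C_0$ so large that $k$ and $L/k$ exceed any needed constant, and that $\max\{1/\delta_0,\log m\}\le Q^{1/10}$.

## 5 Memory Creates Noise

In Sections 5 and 6 we assume $1-\vartheta\le\beta\le L$.

### 5.1 Size of the Noise

Put $\pi_\ell=\frac38e_\ell$ for $2\le\ell\le L-1$, and $\pi_\ell=0$ otherwise. Define
$$p_1=0,\qquad p_\ell=\pi_\ell+b_\ell\,\Gamma(p_{\ell-1})\in[0,1],\qquad R=\frac{p_i}{2e_i}.$$
Lemma 5.2 will show that, at infinite width, step $\ell$ contains independent noise of variance $p_\ell$. Thus $R$ is a noise-to-signal ratio at the needle.

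**Lemma 5.1.**

*(a) $p_\ell\ge\varepsilon_x^2/(24L^2)$ for $2\le\ell\le L+1$.*

*(b) $(L/k)^{1/7}\le R\le L^L$.*

*(c) $\omega\le M^2R$.*

*Proof.* (a) Let $p_*=\varepsilon_x^2/L^2$. Since $\beta\le L$, we have $p_2\ge p_*$. For $3\le\ell\le L-1$, the number $p_\ell$ is a convex combination of $\frac38$ and $\Gamma(p_{\ell-1})$. By (2.1) and monotonicity,
$$p_\ell\ge p_*\big(1-\tfrac1{2L}\big)^{\ell-2}\ge p_*/2.$$
For the last two steps use $\Gamma(p)\ge p/2$ and $b_L\ge\beta/(\beta+1)\ge\frac13$.

(b) The ratios $\nu_\ell=p_\ell/e_\ell$ satisfy $\nu_2=\frac38$ and, for $3\le\ell\le i$,
$$\nu_\ell=\tfrac38+\beta\,\Gamma(e_{\ell-1}\nu_{\ell-1})/e_{\ell-1}.$$
Hence $\nu_\ell\le\frac38+L\nu_{\ell-1}$, which gives the upper bound.

For $\ell\ge L/4$ we have $q_\ell\ge\varepsilon_x^2\sum_{j\le\ell-2}(1-\vartheta)^j\ge\varepsilon_x^2/(2\vartheta)$, so $e_\ell\le2\vartheta$. Put $\nu_*=\vartheta^{-1/3}/8$ and $\nu=\min\{\nu_{\ell-1},\nu_*\}$. For $L/4+1\le\ell\le i$, inequality (2.1) gives
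$$\nu_\ell\ge\tfrac38+(1-\vartheta)\,\nu\,\big(1-\sqrt{\vartheta\nu_*}\big)\ge\tfrac38+\nu-\vartheta\nu_*-\vartheta^{1/2}\nu_*^{3/2}\ge\nu+\tfrac14.$$
There are more than $4\nu_*$ such steps, so $\nu_i\ge\nu_*$. Thus $R\ge(L/k)^{1/6}/16\ge(L/k)^{1/7}$.

(c) If $\beta\le1$, then $q_L\le L$. If $\beta>1$, then $q_L\le L\beta^{L-1}\le L^2q_i^2$, and $p_i\ge p_*/2$ gives $q_i\le4L^2R$. In both cases $\omega\le4ML^3R\le M^2R$. □

### 5.2 Two Inputs at Infinite Width

Run the network on two inputs $x,x'$ with needles $s,s'$. The two runs share step $1$, and otherwise have *nodes* $\ell$ and $\ell'$ for $2\le\ell\le L+1$. There are $n=2L+1$ nodes, ordered by time. Write $u^-$ for the predecessor of node $u$ in its run. The quantities $b_u,q_u,p_u,\pi_u$ are those of the time of $u$.

We identify symmetric $n\times n$ matrices with vectors of $N=n(n+1)/2$ entries. Note that $N\le Q^{1/10}$, so $m^N\le e^{Q^{1/5}}$.

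The token Gram matrix is $X_{uw}=\langle x_u,x_w\rangle/\sqrt{q_uq_w}$. It depends on the needles only through $r=\langle s,s'\rangle$, and only in the entry $X_{ii'}=e_i(\frac14+\frac34r)$. We write it as $X^{(r)}$ and allow $r$ to be complex.

Call the pair *generic* if the Gram matrix of all its distractors is $\succeq I/2$. By the singular value bound, this fails with probability at most $e^{-cL^3}$. Fix generic distractors.

For a covariance matrix $\Sigma$, define
$$\mathcal K(\Sigma)_{uw}=\sqrt{b_ub_w}\ \mathbb E_{g\sim\mathcal N(0,\Sigma)}[\phi(g_{u^-})\phi(g_{w^-})],$$
with value $0$ if $u$ or $w$ is node $1$. If $u^-=w^-$, the expectation equals $\Sigma_{u^-u^-}$. Otherwise it equals $a\,\kappa(\Sigma_{u^-w^-}/a)$ with $a=\sqrt{\Sigma_{u^-u^-}\Sigma_{w^-w^-}}$. We use these formulas for complex $\Sigma$ too.

Each entry of $\mathcal K(\Sigma)$ depends only on entries of $\Sigma$ at earlier times. So the equation
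$$\Sigma=X+\mathcal K(\Sigma)$$
is a recursion, and we call its solution $S(X)$. The matrix $S_0=S(X^{(0)})$ has unit diagonal.

**Lemma 5.2** (independent noise). *$S_0\succeq{\rm diag}(p_u)$ and $S_0\succeq2\lambda I$.*

*Proof.* By genericity, $\widetilde X=X^{(0)}-{\rm diag}(\pi_u)\succeq0$. Distinct nodes have distinct predecessors unless both follow node $1$, where $p_1=0$. Hence $\widetilde S=S_0-{\rm diag}(p_u)$ satisfies, for all $u,w$,
$$\widetilde S_{uw}=\widetilde X_{uw}+\sqrt{b_ub_w}\;\kappa(\widetilde S_{u^-w^-}).$$
By the Schur product theorem, applying $\kappa$ entrywise preserves positive semidefiniteness. Induction on time gives $\widetilde S\succeq0$.

Let $p_{\min}=\min_{\ell\ge2}p_\ell$. Consider a vector $(a,v)$, where $a$ is the coordinate at node $1$, and let $E$ be its quadratic form under $S_0$. Then $p_{\min}\|v\|^2\le E$. The triangle inequality for the seminorm of $S_0$ gives $|a|\le\sqrt E+\sqrt n\|v\|$. Thus $a^2+\|v\|^2\le5nE/p_{\min}$, and Lemma 5.1a finishes the proof. □

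Define two open sets of complex symmetric matrices:
$$\mathcal U=\{X^{(r)}+Y:\ |r|\le R,\ \|Y\|_\infty<\delta_0\},\qquad\Omega=\big\{\Sigma:\ \|S_0^{-1/2}(\Sigma-S_0)S_0^{-1/2}\|_2<\tfrac34\big\}.$$

**Lemma 5.3** (continuation). *The map $S$ is holomorphic from $\mathcal U$ to $\Omega$, and*
$$\|S(X^{(r)}+Y)-S(X^{(r)})\|_\infty\le CL^2\|Y\|_\infty. \tag{5.1}$$
*For real $|r|\le R$ we have $S(X^{(r)})\succeq\lambda I$. Moreover, $\mathcal K$ is $C$-Lipschitz in $\|\cdot\|_\infty$ within distance $c\lambda$ of this matrix.*

*Proof.* First let $Y=0$. Changing $r$ affects only the entries $c_\ell(r)$ at positions $(\ell,\ell')$ with $\ell\ge i$. Since $\widetilde S\succeq0$, we have $|c_\ell(0)|\le1-p_\ell$. We claim that
$$|c_\ell(r)-c_\ell(0)|\le p_\ell/2.$$
For $\ell=i$ this follows from the definition of $R$. If it holds at $\ell$, then the nonnegative coefficients and the convexity of $\kappa$ give
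$$|\kappa(c_\ell(r))-\kappa(c_\ell(0))|\le\kappa(1-p_\ell/2)-\kappa(1-p_\ell)\le\Gamma(p_\ell)/2.$$
Multiplying by $b_{\ell+1}$ proves it at $\ell+1$.

The changed entries lie in disjoint $2\times2$ blocks, and $S_0\succeq{\rm diag}(p_u)$. Therefore
$$\|S_0^{-1/2}(S(X^{(r)})-S_0)S_0^{-1/2}\|_2\le\tfrac12. \tag{5.2}$$
For real $r$ this gives $S(X^{(r)})\succeq\lambda I$. Also, every off-diagonal entry of $S(X^{(r)})$ has modulus at most $1-\lambda$. For the changed entries this follows from the claim, and for the others from $S_0\succeq2\lambda I$.

Now add $Y$. The diagonal recursion is linear, so diagonal entries move by at most $(L+1)\|Y\|_\infty$. For $a$ near $1$, and for $z/a$ and $z_0$ in the unit disc,
$$|a\,\kappa(z/a)-\kappa(z_0)|\le|z-z_0|+C|a-1|.$$
So the off-diagonal error grows by at most $CL\|Y\|_\infty$ per step, which gives (5.1). Throughout this induction the arguments of $\kappa$ stay in the open unit disc, because $CL^2\delta_0<\lambda$. Hence $S$ is holomorphic.

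The norm in (5.2) increases by at most $CnL^2\delta_0/\lambda<\frac14$, so $S$ maps into $\Omega$. The Lipschitz bound for $\mathcal K$ follows from $|\kappa|,|\kappa'|\le1$. □

## 6 From Infinite Width to Finite Width

**Lemma 6.1** (finite-width continuation). *Let $\Psi$ be measurable with $|\Psi(z)|\le1+|z|$, and fix generic distractors. There is a function $r\mapsto\widetilde K(X^{(r)})$, holomorphic and bounded by $C$ on $|r|\le R$, such that for all needles $s,s'$,*
$$\Big|\mathbb E_{\bar\theta}\big[\Psi(f(x))\Psi(f(x'))\big]-\widetilde K\big(X^{(\langle s,s'\rangle)}\big)\Big|\le e^{-Q/4}.$$

The neurons of the network interact through their empirical covariance. The idea is to average over a tiny perturbation of the token Gram matrix. This barely changes the answer, and it turns the interacting system into a signed mixture of systems with independent neurons.

### 6.1 The Approximating Function

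Let $g=(g_u)$ denote an $m\times n$ array of pre-activations. For $\Sigma\succ0$, let $\mathsf P_\Sigma(g)$ be the density under which its rows are i.i.d. $\mathcal N(0,\Sigma)$, and let $\mathbb E_\Sigma$ be the corresponding expectation. Define
$$\widehat{\mathcal K}(g)_{uw}=\frac{\sqrt{b_ub_w}}m\langle\phi(g_{u^-}),\phi(g_{w^-})\rangle,\qquad\xi=\widehat{\mathcal K}(g)-\mathcal K(\Sigma),\qquad\mathsf M_\mu(\Sigma)=\mathbb E_\Sigma[\xi^\mu],$$
where $\mu$ is a multi-index on the $N$ entries. Let $H(\Sigma)$ be the expectation of $\Psi(a)\Psi(a')$, where $(a,a')$ is centered Gaussian with covariance equal to the block of $\Sigma$ at the two dummy nodes.

By Fact B.1, $H$ and $\mathsf M_\mu$ extend holomorphically to $\Omega$. We claim that on $\Omega$, for $j=|\mu|\ge1$,
$$|H|\le C,\qquad|\mathsf M_\mu|\le(Cj^2/\sqrt m)^j. \tag{6.1}$$
The first bound is immediate from Fact B.1. For the second, write each factor of $\xi^\mu$ as an average over rows, and group the terms by which factors share a row. There are at most $j^j$ such partitions. A partition with a singleton contributes zero. Any other has at most $m^{j/2}$ choices of rows. A block of size $l$ involves at most $2l$ coordinates of one row, so by Fact B.1 and Hölder's inequality its expectation is at most $(Cl)^l$. Dividing by $m^j$ gives (6.1).

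Put $J=\lceil Q^{12}\rceil$, and define on $\mathcal U$
$$\widetilde K(X)=\sum_{|\mu|<J}\frac1{\mu!}\,\partial^\mu\big[(H\,\mathsf M_\mu)\circ S\big](X). \tag{6.2}$$
This has the form of the Lagrange–Good inversion formula [11].

Let $X=X^{(r)}+Y$ with $\|Y\|_\infty\le\delta_0/2$. By (6.1) and Cauchy's estimate, the terms with $|\mu|=j$ sum in modulus to at most
$$C\Big(\frac{CNJ^3}{\delta_0\sqrt m}\Big)^j\le C\,2^{-j}. \tag{6.3}$$
Hence $|\widetilde K|\le C$ at all such points.

### 6.2 Proof of Lemma 6.1

Fix the needles. Put $X=X^{(r)}$ and $\bar\Sigma=S(X)$, and let $K$ be the expectation in the lemma. We use the scales
$$\delta=Q^2/\sqrt m,\qquad\rho=Q^{-3}/\sqrt m,\qquad\Lambda=Q^5\sqrt m.$$

**Step 1: an exact density.** The Gram matrix of the vectors $z_u$ is $\widehat\Sigma(g)=X+\widehat{\mathcal K}(g)$. Averaging over $\bar B$ gives $K=\mathbb E\,H(\widehat\Sigma(g))$.

Reveal the vectors $g_u=Vz_u$ in order. The earlier ones determine $z_u$, and they constrain $V$ only on the span of the earlier $z_w$. So the coordinates of $g_u$ are conditionally independent, with the Gaussian conditional law prescribed by the Gram matrix of $(z_w)_{w\le u}$. These conditional densities telescope. On $\{\widehat\Sigma(g)\succ0\}$, the array $g$ therefore has density $\mathsf P_{\widehat\Sigma(g)}(g)$. (Self-consistent densities of this kind are classical in dynamical mean-field theory [5].)

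Put $\widehat G(g)_{uw}=\langle g_u,g_w\rangle/m$, and define
$$\mathcal G=\big\{g:\ \|\widehat\Sigma(g)-\bar\Sigma\|_\infty\le\delta,\ \ \|\widehat G(g)-\bar\Sigma\|_\infty\le\delta\big\}.$$
By Lemma A.1, with probability at least $1-e^{-Q}$, all $\|z_u\|\le2$ and both $\widehat G-\widehat\Sigma$ and $Z=\widehat{\mathcal K}-\mathcal K(\widehat\Sigma)$ have entries at most $4Q/\sqrt m$. Since $\widehat\Sigma=S(X+Z)$, inequality (5.1) then gives $g\in\mathcal G$.

On $\mathcal G$ we have $\widehat\Sigma\succeq\lambda I/2$. Using Remark A.3 for the complement,
$$K=\int_{\mathcal G}H(\widehat\Sigma(g))\,\mathsf P_{\widehat\Sigma(g)}(g)\,dg\pm e^{-Q/3}.$$

**Step 2: averaging the covariance.** Fix $g\in\mathcal G$ and a complex $Y$ with $\|Y\|_\infty\le\rho$. For $t\in[0,1]$, the matrix $\Sigma=\widehat\Sigma(g)+tY$ lies in $\Omega$ and has $\|\Sigma^{-1}\|_2\le2/\lambda$. Hence
$$\Big|\frac d{dt}\log\mathsf P_\Sigma(g)\Big|=\frac m2\Big|{\rm tr}\big(\Sigma^{-1}(\widehat G-\Sigma)\Sigma^{-1}Y\big)\Big|\le\frac{6mn^2\delta\rho}{\lambda^2}\le1.$$
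So $Y\mapsto H(\widehat\Sigma+Y)\,\mathsf P_{\widehat\Sigma+Y}(g)$ is holomorphic on this polydisc, and bounded there by $C\,\mathsf P_{\widehat\Sigma}(g)$.

Let $\varphi$ be the kernel of Fact B.2, and put $\varphi^\circ(Y)=\varphi(Y)\mathbb 1_{\|Y\|_\infty\le\rho/2}$. Apply Fact B.2a for each $g$, integrate over $\mathcal G$, and substitute $\Sigma=\widehat\Sigma(g)+Y$. By Fubini's theorem,
$$K=\int H(\Sigma)\;\mathbb E_\Sigma\Big[\mathbb 1_{\mathcal G}\;\varphi^\circ\big(\Sigma-X-\widehat{\mathcal K}(g)\big)\Big]\,d\Sigma\pm2e^{-Q/3}.$$
The rows of $g$ are now independent.

**Step 3: changing variables.** Only matrices $\Sigma$ within $2\delta$ of $\bar\Sigma$ contribute. Substitute $Z=\Sigma-\mathcal K(\Sigma)-X$, that is, $\Sigma=S(X+Z)$. The Jacobian is $1$, because $\mathcal K$ is strictly triangular in time. The argument of $\varphi^\circ$ becomes $Z-\xi$, and by Lemma 5.3 only $\|Z\|_\infty\le C\delta$ contributes.

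Take a $C^J$ cutoff $\chi$ with values in $[0,1]$ that equals $1$ for $\|Z\|_\infty\le\delta_0/4$, vanishes for $\|Z\|_\infty\ge\delta_0/2$, and satisfies $|\partial^\mu\chi|\le(CJ/\delta_0)^{|\mu|}$ for $|\mu|\le J$. In each coordinate, it is obtained by convolving an indicator with $J+1$ uniform densities of width $\Theta(\delta_0/J)$. Inserting $\chi$ does not change the integral.

Next we replace $\mathbb 1_{\mathcal G}\varphi^\circ$ by $\varphi$. By Bernstein's inequality, with $\mathsf P_\Sigma$-probability at least $1-e^{-Q}$, both $\xi$ and $\widehat G-\Sigma$ have entries at most $Q/\sqrt m$. Suppose in addition that $\|Z-\xi\|_\infty\le\rho/2$. Then $\|Z\|_\infty\le2Q/\sqrt m$, so $\|\Sigma-\bar\Sigma\|_\infty\le\delta/2$ by (5.1). Since $\widehat\Sigma=\Sigma-(Z-\xi)$, it follows that $g\in\mathcal G$.

By Fact B.2b, the replacement therefore costs $O(m^Ne^{-Q})$ for each $Z$. The support of $\chi$ has volume at most $1$, so
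$$K=\int\chi(Z)\,H(S(X+Z))\;\mathbb E_{S(X+Z)}\big[\varphi(Z-\xi)\big]\,dZ\pm3e^{-Q/3}.$$

**Step 4: expanding.** Expand $\varphi(Z-\xi)$ in $\xi$ to order $J-1$. By Fact B.2c and Bernstein's moment bound, the expected remainder is at most
$$m^N\,\frac{(3\Lambda)^J\big(CN\sqrt{J/m}\big)^J}{J!}\le m^N(CN/Q)^J\le e^{-Q}.$$
The term indexed by $\mu$ has expectation $(-1)^{|\mu|}\mathsf M_\mu\,\partial^\mu\varphi(Z)/\mu!$. Integrating by parts,
$$K=\int\varphi(Z)\,U(Z)\,dZ\pm4e^{-Q/3},\qquad U(Z)=\sum_{|\mu|<J}\frac1{\mu!}\,\partial_Z^\mu\Big[\chi(Z)\,(H\mathsf M_\mu)(S(X+Z))\Big].$$
By the Leibniz rule, estimate (6.3) still holds with $\chi$ inserted. So $|U|\le C$ on all of $\mathbb R^N$. For $\|Z\|_\infty<\delta_0/4$ we have $U(Z)=\widetilde K(X+Z)$. A second use of Fact B.2a gives $K=\widetilde K(X)\pm e^{-Q/4}$. □

**Corollary 6.2.** *For $\Psi$ as in Lemma 6.1, $\ \mathbb E[\mathcal R_\Psi^2]\le CR^{-k}$.*

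*Proof.* With two independent examples,
$$\mathbb E[\mathcal R_\Psi^2]=\mathbb E\big[yy'\,\Psi(f(x))\Psi(f(x'))\big].$$
Since $\mathbb E f(x)^2\le C$ for every input, non-generic distractors contribute $O(e^{-cL^3})$.

For generic distractors, write $\widetilde K(X^{(r)})=\sum_la_lr^l$. The coefficients do not depend on the needles, and $|a_l|\le CR^{-l}$. By Definition 3.1, $\mathbb E[yy'\langle s,s'\rangle^l]=0$ for $l<k$. The remaining terms sum to $O(R^{-k})$. Finally $R\le L^L$, so both $e^{-cL^3}$ and $e^{-Q/4}$ are at most $R^{-k}$. □

## 7 Forgetting and Gradients

Let $D_\ell={\rm diag}(\mathbb 1_{g_\ell\ge0})$ and $T_\ell=\sqrt{2b_\ell/m}\;D_\ell\bar W$. Then
$$\phi(g_\ell)=T_\ell\,\phi(g_{\ell-1})+\sqrt{2/q_\ell}\;D_\ell\bar Ax_\ell. \tag{7.1}$$

**Lemma 7.1** (forgetting). *Suppose $\beta<1-\vartheta$. Then $\mathbb E[\mathcal R_\Psi^2]\le m^C(k/L)^{k/2}$ for every $1$-Lipschitz $\Psi$, and $\mathbb E[\mathcal R_{\rm sign}^2]\le m^C(k/L)^{k/6}$.*

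*Proof.* Let $x^\circ$ be $x$ with $s$ replaced by $0$. It is independent of $y$, and $\mathbb Ey=0$. So every function of $x^\circ$ has zero correlation with $y$.

Along the segment from $x^\circ$ to $x$, the derivative of $f$ is
$$\sqrt{2/(mq_i)}\;\big\langle\bar B,\ T_L\cdots T_{i+1}D_i\bar A(x_i-x_i^\circ)\big\rangle.$$
At each point of the segment, on the event of Lemma A.2, its square is at most
$$m^C\,\frac{\varepsilon_x^2}{q_i}\prod_{\ell=i+1}^Lb_\ell=m^C\beta^{L/2}e_L\le m^Ce^{-\sqrt{kL}/2}.$$
Integrate along the segment, using Remark A.3 and $\sqrt{L/k}\ge\log(L/k)$. This gives
$$\mathbb E\,(f(x)-f(x^\circ))^2\le m^C(k/L)^{k/2},$$
which proves the first claim.

For the second, put $t=(k/L)^{k/6}$. The two signs differ only if $|f(x)|\le t$ or $|f(x)-f(x^\circ)|\ge t$. Given $V$, the output $f(x)$ is Gaussian, and its standard deviation is at least $\frac12$ on the event of Lemma A.2. So the first event has probability $O(t)$. The second has probability at most $m^Ct$ by Markov's inequality. □

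**Lemma 7.2** (from correlation to gradient). *Let $\beta\in[1/M,L]$, and suppose $|\Psi'|\le1$ and $|\Psi''|\le\omega$. For every $\epsilon\in(0,1]$,*
$$\|\nabla\mathcal R_\Psi\|_{L^2}\le\frac2\epsilon\|\mathcal R_\Psi\|_{L^2}+M^C\big((1+\omega)\epsilon^{1/4}+e^{-cL^3}\big).$$

*Proof.* Let $\zeta$ be an independent copy of $\bar\theta$, and put $\bar\theta_t=\bar\theta\cos t+\zeta\sin t$. Define
$$\mathsf{Err}(x)=\frac{\Psi(f(x;\bar\theta_\epsilon))-\Psi(f(x;\bar\theta))}\epsilon-\big\langle\nabla_{\bar\theta}\Psi(f(x;\bar\theta)),\zeta\big\rangle.$$
Since $\bar\theta_\epsilon$ has the same law as $\bar\theta$,
$$\|\nabla\mathcal R_\Psi\|_{L^2}=\|\langle\nabla\mathcal R_\Psi,\zeta\rangle\|_{L^2}\le\tfrac2\epsilon\|\mathcal R_\Psi\|_{L^2}+\mathbb E_x\|\mathsf{Err}(x)\|_{L^2}.$$

The difference quotient is an average of derivatives along the path, and the law of $(\bar\theta_t,\dot{\bar\theta}_t)$ does not depend on $t$. By Remark A.3, $\|\mathsf{Err}(x)\|_{L^4}\le m^C$. So we may assume $\epsilon\le m^{-4}$. At a cost of $m^Ce^{-cL^3}$, we may also assume that the distractors of $x$ have Gram matrix $\succeq I/2$.

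*Pre-activations are rarely small.* Given the past, each coordinate of $g_\ell$ is Gaussian. Its standard deviation is the distance $d_\ell$ from $z_\ell$ to the span of $z_1,\dots,z_{\ell-1}$. We claim that $d_\ell\ge1/M$ for all $\ell\le L$, except with probability $O(e^{-Q})$.

- If $\beta\ge1-\vartheta$, complete $x$ to a generic pair. The claim follows from $\widehat\Sigma\succeq\lambda I/2$ in Step 1 of Section 6.2.
- If $\beta<1-\vartheta$, then $q_\ell\le L$. The token parts of $z_1,\dots,z_{L-1}$ then have Gram matrix $\succeq\lambda I$, which settles $\ell<L$. For $\ell=L$, work on the event of Lemma A.2. The vector $z_L-\sqrt{e_L}\,z_1$ has zero token part and norm at least $\sqrt{b_L}/2$, where $b_L\ge1/(2M)$. Its distance from any $\sum_{j<L}a_jz_j$ is at least
$$\max\big\{\sqrt\lambda\,\|a\|,\ \sqrt{b_L}/2-2\sqrt L\,\|a\|\big\}\ge1/M.$$

Thus, for any constant $C_1$, all pre-activations exceed $m^{C_1}\epsilon$ in modulus, except with probability $LMm^{C_1+1}\epsilon+O(e^{-Q})$.

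*If they are not small, the network is locally smooth.* Assume also the event of Lemma A.2 and $\|\zeta\|\le2m$. Freeze the matrices $D_\ell$ in (7.1), so that the pre-activations and the output become polynomials in the weights.

Under a complex perturbation of the weights of norm at most $1/m$, each $T_\ell$ moves by at most $\sqrt2\,m^{-3/2}$. Expanding products shows that every $T_\ell\cdots T_{j+1}$ keeps norm at most $2\sqrt m\,(1+3/m)^L\le4\sqrt m$. So these polynomials are bounded by $m^C$ on that ball. By Cauchy's estimate, their first two derivatives are bounded by $m^C$ on the ball of half the radius.

We have $\|\bar\theta_\epsilon-\bar\theta\|\le4m\epsilon$. For large enough $C_1$, no frozen pre-activation changes sign, so by induction on $\ell$ the frozen and true networks agree at $\bar\theta_\epsilon$. Since $\|\bar\theta_\epsilon-\bar\theta-\epsilon\zeta\|\le2m\epsilon^2$, Taylor's theorem gives $|\mathsf{Err}(x)|\le m^C(1+\omega)\epsilon$.

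On the complementary event, apply Hölder's inequality with the $L^4$ bound. □

## 8 Proof of Theorems 1 and 2

*Proof of Theorem 2.* We have $\mathsf{Cor}_{\rm sign}=\mathcal R_{\rm sign}$. By Corollary 6.2, Lemma 5.1b and Lemma 7.1, its second moment is at most $M^C(k/L)^{k/7}$ at every gain.

Put $\Psi(z)=\psi(\omega z)/\omega$. Then $\mathsf{Cor}_\psi=\omega\mathcal R_\Psi$, with $|\Psi(z)|\le|z|$, $|\Psi'|\le1$ and $|\Psi''|\le\omega$. Every weight has variance at least $M^{-2}$, so
$$\|\nabla_\theta\mathsf{Cor}_\psi\|\le M\omega\,\|\nabla_{\bar\theta}\mathcal R_\Psi\|.$$

If $\beta\ge1-\vartheta$, apply Lemma 7.2 with $\epsilon=R^{-k/4}$. Corollary 6.2 and Lemma 5.1 give, for $k\ge64$,
$$\|\nabla\mathsf{Cor}_\psi\|_{L^2}\le M^CR^{2-k/16}\le M^C(k/L)^{k/224}.$$

If $\beta<1-\vartheta$, then $\omega\le M\sqrt L$. Lemma 7.1 and Lemma 7.2 with $\epsilon=(k/L)^{k/8}$ give
$$\|\nabla\mathsf{Cor}_\psi\|_{L^2}\le M^C(k/L)^{k/32}.$$
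The theorem follows with $c_0=1/112$. □

*Proof of Theorem 1.* The iterates are a fixed function of $\theta_0$ and the vectors $G_t=\nabla\mathsf{Cor}_\psi(\theta_t)+\tau Z_t$. Let $\mathbb P$ be the joint law of $\theta_0$ and these vectors. Let $\mathbb P_0$ be their law when $G_t=\tau Z_t$ instead.

Under $\mathbb P_0$, each $\theta_t$ is Gaussian with the nominal scales, so Theorem 2 applies to it. By the chain rule for relative entropy,
$${\rm KL}(\mathbb P_0\,\|\,\mathbb P)=\frac1{2\tau^2}\sum_{t<T}\mathbb E_{\mathbb P_0}\|\nabla\mathsf{Cor}_\psi(\theta_t)\|^2\le\frac{T\Delta}{2\tau^2}.$$
By Pinsker's inequality, the total variation distance between the two laws is at most $\sqrt{T\Delta}/(2\tau)$.

Under $\mathbb P_0$, the probability that $|\mathsf{Cor}_{\rm sign}(\theta_t)|>2\epsilon$ for some $t\le T$ is at most $(T+1)\Delta/(4\epsilon^2)\le T\Delta/\epsilon^2$. Adding the two bounds finishes the proof. □

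## 9 Proof of Theorem 3

The LSTM starts from $c_0=h_0=0$, outputs $Bh_L$, and updates
$$c_\ell=\mathsf f_\ell\odot c_{\ell-1}+\mathsf i_\ell\odot\tanh(Wh_{\ell-1}+Ax_\ell),\qquad h_\ell=\mathsf o_\ell\odot\tanh(c_\ell).$$
Each gate $\mathsf f_\ell,\mathsf i_\ell,\mathsf o_\ell$ is the sigmoid of an affine function of $(h_{\ell-1},x_\ell)$.

Put $P=CL^2k^4/\epsilon$. Draw the entries of $A$ from $\mathcal N(0,P^2)$. Choose the gate biases so that $\mathsf f=1-1/L$ and $\mathsf i=1/P$, and set all other parameters to zero. Matching the forget bias to the time horizon is standard [17].

*Proof of Theorem 3.* At initialization the neurons are i.i.d., and
$$2Ph_L=P\tanh\Big(\frac1P\sum_\ell\mathsf f^{L-\ell}\tanh(Ax_\ell)\Big).$$
Each coordinate is at most $L$ in modulus. Since all tokens are unit vectors, it is within $CL/P$ in $L^1$ of the corresponding coordinate of $\sum_\ell\mathsf f^{L-\ell}\,{\rm sign}(Ax_\ell)$. By the arcsine formula for Gaussian signs and $m\ge P^4$,
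$$\mathbb E_A\Big|\frac{4P^2}m\langle h_L(x),h_L(x')\rangle-\frac2\pi\sum_{\ell,l}\mathsf f^{2L-\ell-l}\arcsin\langle x_\ell,x'_l\rangle\Big|\le\frac{CL^2}P. \tag{9.1}$$

After one step of size $\eta>0$, we have $B=\eta\,(\mathbb E[y'h_L(x')]+\tau Z_0)$. In the double sum, only the term $\ell=l=i$ depends on the needle of $x'$. The other terms vanish when multiplied by $y'$ and averaged. By the rotational symmetry of the symbols,
$$\mathbb E\Big|\frac{4P^2}{\eta m}Bh_L(x)-y\,\mathsf f^L\lambda_k\Big|\le\frac{CL^2}P,\qquad\lambda_k=\frac1{2k}\sum_{j=0}^{2k-1}(-1)^j\,\frac2\pi\arcsin\Big(\frac14+\frac34\cos\frac{\pi j}k\Big).$$
Here the noise $Z_0$ contributes at most $2PL\tau/\sqrt m\le2L/P$.

It remains to bound $\lambda_k$ from below. Write $\frac2\pi\arcsin z=\sum_{l\text{ odd}}a_lz^l$, where $a_l\ge c\,l^{-3/2}$. Then $\lambda_k=\sum_la_l\Pi_l$ with
$$\Pi_l=\frac1{2k}\sum_{j=0}^{2k-1}(-1)^j\Big(\frac14+\frac34\cos\frac{\pi j}k\Big)^l.$$
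This is the probability that a symmetric lazy walk on $\mathbb Z_{2k}$, with holding probability $\frac14$, moves from $0$ to $k$ in $l$ steps. In particular $\Pi_l\ge0$.

For $|t|\le\pi$ we have $|\frac14+\frac34\cos t|\le e^{-ct^2}$. So for $l\ge Ck^2$ the term $j=0$ dominates, and $\Pi_l\ge1/(4k)$. Hence $\lambda_k\ge ck^{-4}$.

Since $\mathsf f^L\ge\frac14$, Markov's inequality bounds the probability of a wrong sign by $O(L^2k^4/P)$. This is at most $\epsilon$ when the constant in $P$ is large enough. □

Replacing the population gradient by an average over $P^2$ examples adds only $O(L^2/P)$ to the error. So the LSTM also needs only polynomially many samples.

# Appendix

## A Random Weights: Basic Properties

These estimates adapt arguments of [3, 4] to an arbitrary gain.

**Lemma A.1** (adaptive queries). *Choose at most $3L$ vectors one after another, each as a function of the images under $V$ of the earlier ones. With probability at least $1-e^{-2Q}$, all unit vectors $z,z'$ in their span satisfy:*

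*(a) $\big|\frac1m\langle Vz,Vz'\rangle-\langle z,z'\rangle\big|\le Q/\sqrt m$;*

*(b) $\big|\frac1m\langle\phi(Vz),\phi(Vz')\rangle-\kappa(\langle z,z'\rangle)\big|\le Q/\sqrt m$;*

*(c) $\frac2m\sum_a\mathbb 1_{(Vz)_a\ge0}\,(Vz')_a^2\le1+1/L$.*

*Proof.* Orthonormalize the vectors in order, adding a fresh direction whenever one is dependent on the earlier ones. The images of this basis form a standard Gaussian matrix $G$ with at most $3L$ columns. It suffices to prove the claims for $G$, uniformly over pairs of unit vectors.

In (c), bound the indicator by the piecewise linear ramp that rises from $0$ at $-L^{-3}$ to $1$ at $0$. By symmetry and Cauchy–Schwarz, the expectation is then at most $1+2\sqrt{3L^{-3}}\le1+\frac1{2L}$.

For a fixed pair, Bernstein's inequality puts each of the three averages within $Q/(2\sqrt m)$ of its mean, except with probability $2e^{-cQ^2}$. On the event $\|G\|_2\le2\sqrt m$, the averages are $m$-Lipschitz in the pair. Take a union bound over an $m^{-2}$-net, which has $m^{O(L)}$ points. □

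**Lemma A.2.** *Fix an input with $\|x_1\|=1$ and $0<\|x_\ell\|\le\varepsilon_x$ for $2\le\ell\le L$. With probability at least $1-e^{-Q}$, we have $\|\bar\theta\|\le2m$ and, for all $j<\ell$,*
$$\|z_\ell\|\le2,\qquad\|\phi(g_\ell)\|\le2\sqrt m,\qquad\|T_\ell\cdots T_{j+1}\|_2\le2\sqrt m\prod_{l=j+1}^\ell\sqrt{b_l}.$$
*If $\|x_\ell\|=\varepsilon_x$ for all $2\le\ell\le L$, then also $\|\phi(g_\ell)\|\ge\sqrt m/2$.*

*Proof.* The bound on $\bar\theta$ holds because it has at most $3m^2$ coordinates. By Lemma A.1b, $\|\phi(g_\ell)\|^2/m=(1\pm Q/\sqrt m)\|z_\ell\|^2$. Since $b_\ell+e_\ell=1$, the norm bounds follow by induction.

Fix $j$ and a standard basis vector $w_j$, and put $w_\ell=T_\ell w_{\ell-1}$. Query all the vectors $z_\ell$, and then $(w_j,0),(w_{j+1},0),\dots$ in turn. Lemma A.1c gives $\|w_\ell\|^2\le b_\ell(1+1/L)\|w_{\ell-1}\|^2$. A union bound over $j$ and the basis vector bounds the Frobenius norm of each product. □

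*Remark A.3.* For all weights, the quantities $\|z_\ell\|$, $|f|$, $\|\nabla_{\bar\theta}f\|$ and the derivative in Lemma 7.1 are at most $(2+\|\bar\theta\|)^{O(L)}$. Their moments of fixed order are therefore $m^{O(L)}$. By Cauchy–Schwarz, an event of probability $O(e^{-Q})$ contributes at most $e^{-Q/3}$ to such a moment. With Lemma A.2 and the chain rule, this gives $\mathbb Ef^2\le C$ and $\mathbb E\|\nabla_{\bar\theta}f\|^4\le m^C$.

## B Mathematical Tools

**Fact B.1** (complex covariances). *Let $U:\mathbb R^n\to\mathbb R$ be measurable, have polynomial growth, and depend on $j$ coordinates. Then $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}U$ extends holomorphically to $\Omega$, with modulus at most $3^j\,\mathbb E_{\mathcal N(0,2S_0)}|U|$.*

*Proof.* The condition defining $\Omega$ compares two sesquilinear forms, so it passes to principal submatrices. We may therefore assume $n=j$ and, after a linear change of variables, $\Sigma=I+E$ with $\|E\|_2<\frac34$.

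Then $|\det\Sigma|\ge4^{-j}$. The domain is convex, so $\det\Sigma$ has a holomorphic square root. For real $w$ and $v=\Sigma^{-1}w$,
$$2\,{\rm Re}(w^\top v)=\|w\|^2+\|v\|^2-\|Ev\|^2\ge\|w\|^2.$$
So the Gaussian density formula is holomorphic in $\Sigma$, and its modulus is at most $2^{3j/2}$ times the density of $\mathcal N(0,2I)$. □

**Fact B.2** (reproducing kernel). *Let $\rho,\Lambda$ be as in Section 6.2. There is a smooth integrable function $\varphi$ on $\mathbb R^N$ with the following properties.*

*(a) Suppose $|U|\le1$ on $\mathbb R^N$, and $U$ agrees on $\{\|Y\|_\infty\le\rho/2\}$ with a function that is holomorphic and bounded by $1$ on the polydisc of radius $\rho$. Then $|\int\varphi\,U-U(0)|\le e^{-Q}$.*

*(b) $|\varphi|\le m^N$ everywhere, and $|\varphi(Y)|\le m^Ne^{-Q}$ when $\|Y\|_\infty>\rho/2$.*

*(c) The $J$-th derivative of $\varphi$ in direction $\xi$ has modulus at most $m^N\big(3\Lambda\sum_e|\xi_e|\big)^J$.*

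*Proof.* Let $q=\lceil Q\rceil$, and define
$$\varphi_1(t)=\frac{\sin2t}{\pi t}\Big(\frac{\sin(t/q)}{t/q}\Big)^q,\qquad\varphi(Y)=\prod_{e=1}^N\Lambda\,\varphi_1(\Lambda Y_e).$$
The Fourier transform of $\varphi_1$ is $\mathbb 1_{[-2,2]}$ convolved with a probability density on $[-1,1]$. It takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-3,3]$. Since $\Lambda\le m$, Fourier inversion gives (c).

We also have $|\varphi_1(t)|\le\min\{1,q/|t|\}^{q+1}$ and $\Lambda\rho=Q^2$. This gives (b), and
$$\int|\varphi(Y)|\,\|Y\|_\infty^{q-1}\,dY\le(4q)^N(q/\Lambda)^{q-1}.$$

For (a), let $U_0$ be the Taylor polynomial of $U$ at $0$ of degree $q-2$. The Fourier transform of $\varphi$ equals $1$ near the origin, so $\int\varphi\,U_0=U(0)$. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is at most $(\|Y\|_\infty/\rho)^j$. Treating $\|Y\|_\infty\le\rho/2$ and $\|Y\|_\infty>\rho/2$ separately gives
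$$|U(Y)-U_0(Y)|\le q\,(2\|Y\|_\infty/\rho)^{q-1}\quad\text{for all }Y\in\mathbb R^N.$$
The error in (a) is therefore at most $q\,(4q)^N(2q/Q^2)^{q-1}\le e^{-Q}$. □
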